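# Optimal Communication for Secure Aggregation in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In clustered secure aggregation, a server learns the gradient sum of each of $K$ clusters and nothing else about the users' gradients or cluster identities. Sami and Güler gave three information-theoretic frameworks for this task, which trade communication against dropout resilience. We determine its communication limits for $N$ users, $d$-dimensional gradients, $T$ colluders and $D$ dropouts. With two online rounds and $D\ge1$, the optimal upload rates are exactly $1$ and $\min\{K,N\}/(N-D-T)$, and one protocol attains both. When all traffic is counted, including downloads and the offline phase, the optimal per-user cost for $T\ge1$, $K\le N-T$ and large $d$ is**

$$\Theta\left(\frac{dN}{\min\{N-D-T,\ \max\{N-2T,\ (N-T)/K\}\}}\right).$$

**A perfectly secure protocol with three online rounds attains this cost, which is up to order $K$ times smaller than that of the earlier frameworks. The matching lower bound allows any number of rounds, nonlinear coding, and a small constant error and leakage.**

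***Index Terms*—Clustered federated learning, secure aggregation, capacity region, communication lower bounds.**

## I. Introduction

Federated learning (FL) trains models from gradients that users compute on their own data [1]. These gradients can expose the data, so they are often combined by secure aggregation (SA), which discloses only their sum [2]. For heterogeneous populations, clustered FL maintains $K$ models and lets each user update the one that fits its data best [3]. The user's choice of model is then a second secret to protect.

Sami and Güler [4] formulated single-server SA for this setting and proposed three frameworks. Each splits a gradient into $L_0$ shards. Two of them, CSGS and CMGA, need $KL_0+T$ surviving users and upload $\Omega(Kd)$ symbols per user online. The third, SAMC, uploads only $O(d+K)$ symbols but needs $2(KL_0+T)-1$ survivors [4, Theorems 3 and 4]. In all three, a user's total traffic is $\Omega(dNK/(N-D-T))$. No converse is given in [4], which leaves the following question:

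- *How much communication is needed to hide the cluster identities, both online and in total?*

Our contributions are as follows.

- We find the exact two-round capacity region for every $K$ and $T$ and every $D\ge1$ (Theorem 4). The optimal protocol has the online upload of SAMC and the dropout resilience of CMGA, and it needs only $N-D>T$.
- We give a three-round protocol that also reduces downloads and offline traffic (Theorem 2). If $N-2T$ and $N-D-T$ are proportional to $N$, its total per-user cost is $O(d+N^2)$ for every $K\le N-T$.
- We prove that this protocol is optimal for large $d$, up to an absolute constant (Theorem 5). In particular, when a constant fraction of the users are guaranteed to be honest survivors, the cost rises from $\Theta(d)$ to $\Theta(Kd)$ as $T$ approaches $N/2$. It equals $\Theta(d\min\{K,N/(N-2T)\})$ along the way.

## II. Related Works

For one cluster, Zhao and Sun [5] showed that the optimal two-round rates are $1$ and $1/(N-D-T)$. LightSecAgg [6] attains these rates with keys generated by the users. Recent papers study the user-to-user cost of secure summation [7]–[9], again for one cluster. Reference [10] adds robustness against poisoning to clustered SA.

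The closest constructions after [4] hide the support of a sparse gradient. Sami and Güler [11] treat random supports, and Tang, Zhu and Tang [12] treat data-dependent supports by secret sharing random permutations. A clustered input is a vector of length $Kd$ supported on $d$ coordinates, so [12, Theorem 1] applies to it. This already gives feasibility for $N-D>T$ and a second-round rate of $K/(N-D-T)$. However, the first-round rate is at least $1+\log_qK$ over $\mathbb F_q$, the offline cost is quadratic in $Kd$, and there is no converse. Our first framework adapts their approach to blocks of coordinates and removes both overheads. We also show that the rate $K/(N-D-T)$ is optimal exactly when $K\le N$.

Our protocols use established tools: packed secret sharing [13], random shifts of a shared table [14], the degree trade-off from coded private information retrieval [15], multiplication triples [16] in matrix form [17], and Vandermonde extraction of random double sharings [18].

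The lower bounds build on partition arguments [19] and entropy inequalities for secure computation [20]. References [21], [22] prove lower bounds for other functionalities that also grow as the corruption threshold approaches its maximum. The intuition for our case $T\ge N/2$ comes from the fact that short two-party keys for point functions require computational assumptions [23]. The additional steps here are an input-swapping argument in Theorem 4 and a cluster-by-cluster entropy argument in Theorem 5 that remains tight under an honest majority.

**Organization.** Section III states the model and Section IV describes the frameworks. Section V contains the theorems, Section VI discusses their scope, and Section VII concludes. The longer proofs are in the appendices. We write $[n]=\{1,\ldots,n\}$ and $\mathbb 1[\cdot]$ for an indicator. Entropies are in base $q$, and distance between distributions means total variation distance.

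## III. Problem Formulation

**Clustered FL.** We consider one training iteration. User $i\in[N]$ holds $w_i=(c_i,\mathbf g_i)$, consisting of a cluster identity $c_i\in[K]$ and a quantized gradient $\mathbf g_i\in\mathbb F_q^d$. We assume $q\ge\max\{2N,K\}$. The users and the server have independent private randomness and pairwise private links. A broadcast channel, heard by the server, is also allowed.

An input-independent offline phase runs without dropouts, as in [4]. In the first online round, all users transmit simultaneously. Let $\mathcal U_t$ be the set of users whose messages are on time through online round $t$. A *dropout pattern* is a chain $\mathcal U_1\supseteq\mathcal U_2\supseteq\cdots$ of sets of size at least $U\triangleq N-D\ge1$. Parties act only on timely messages, and the server announces $\mathcal U_1$. The server must output

$$\mathbf S_k\triangleq\sum_{i\in\mathcal U_1:\,c_i=k}\mathbf g_i,\qquad k\in[K].\tag{1}$$

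**Threat model.** The server colludes passively with a possibly empty set $\mathcal T$ of at most $T$ users. Their view $V_{\mathcal T}$ consists of their inputs, their randomness and all messages addressed to them. As in [4, Appendix B] and [5], it includes late messages from dropped users.

**Information-theoretic secure aggregation.** A protocol is *$\epsilon$-secure* if the following hold for every dropout pattern.

1. For every input vector $w$, the output equals (1) with probability at least $1-\epsilon$.
2. If $|\mathcal T|\le T$, and $w,w'$ agree on $\mathcal T$ and have the same sums (1), then the laws of $V_{\mathcal T}$ under $w$ and $w'$ are within distance $\epsilon$.

For $\epsilon=0$, condition 2 is *perfect privacy*. It is equivalent to requiring

$$I\big(\{w_i\}_{i\notin\mathcal T};V_{\mathcal T}\,\big|\,\{\mathbf S_k\}_{k\in[K]},\{w_i\}_{i\in\mathcal T}\big)=0\tag{2}$$

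for every input distribution, which is the guarantee in [4, Eq. (7)].

**Online rates.** In a *two-round protocol*, the server sends an arbitrary message to each user after the first round, and each survivor answers the server once. Let $M_1$ bound the number of possible values of a user's entire first-round transmission. Let $M_2$ do the same for its answer. A pair $(R_1,R_2)$ is achievable if there are $\epsilon_d$-secure protocols with $\epsilon_d\to0$ and $\limsup_{d\to\infty}d^{-1}\log_qM_t\le R_t$ for $t=1,2$. The capacity region $\mathcal R^*$ is the set of achievable pairs.

**Total communication.** The total cost of a user is the number of symbols that it sends or receives, offline and online. Our lower bound concerns a smaller quantity. Let $\Pi_{ij}$ be the transcript of the private link between users $i$ and $j$ when nobody drops out. Let $\ell_{ij}$ be the maximum of $H(\Pi_{ij})$ over input distributions, and put

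$$\Lambda\triangleq\frac2N\sum_{i<j}\ell_{ij}.\tag{3}$$

A link that carries $n$ symbols has $\ell_{ij}\le n$, so $\Lambda$ is at most the average total cost of a user.

## IV. Clustered Secure Aggregation

Fix distinct public elements $\alpha_1,\ldots,\alpha_N,\beta_1,\ldots,\beta_N$ of $\mathbb F_q$, and an integer $L\le N$. For a polynomial $f$ with scalar or vector coefficients, define its *secret* to be the concatenation

$$\langle f\rangle_L\triangleq(f(\beta_1),\ldots,f(\beta_L)).$$

We omit the subscript when it is $L$. A user *deals $f$ with secret $\mathbf v$ and degree $e$* by choosing $f$ uniformly among the polynomials of degree at most $e$ with that secret, and sending $f(\alpha_j)$ to each user $j$. All random choices are made independently. For $\mathbf x_i\in\mathbb F_q^d$, we write $\mathbf x_{i1},\ldots,\mathbf x_{iL}$ for its $L$ shards of equal length.

### A. Shifted Cluster Aggregation (SCA)

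SAMC multiplies two polynomials that each carry $T$ random terms, which puts $2T$ in its threshold. In SCA, each user instead places its mask in a random cluster offline, and later announces the shift to its true cluster.

Choose positive integers $m$ and $L$ with $m\mid L$, $L\mid d$ and

$$L+m+T-1\le U.\tag{4}$$

Partition $[L]$ into blocks $\mathcal L_1,\ldots,\mathcal L_{L/m}$ of size $m$. Let $\mathbf 1_t\in\mathbb F_q^L$ be the indicator vector of $\mathcal L_t$. Cluster indices are taken modulo $K$.

**Offline.** User $i$ draws $s_i\in[K]$ and $\mathbf r_i\in\mathbb F_q^d$ uniformly. For each $k\in[K]$, it deals

- $f_{ik}$ with secret $\mathbb 1[k=s_i]\,\mathbf r_i$ and degree $L+m+T-2$;
- $h_{ikt}$ with secret $\mathbb 1[k=s_i]\,\mathbf 1_t$ and degree $L+T-1$, for each $t\in[L/m]$.

**Online.** In the first round, user $i$ sends the server

$$\mathbf x_i\triangleq\mathbf g_i-\mathbf r_i,\qquad y_i\triangleq c_i-s_i\bmod K.$$

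Let $X_{it}$ be the polynomial of degree at most $m-1$ with $X_{it}(\beta_l)=\mathbf x_{il}$ for $l\in\mathcal L_t$. The server sends user $j$ the values $y_i$ and $X_{it}(\alpha_j)$ for all $i\in\mathcal U_1$ and all $t$. In the second round, user $j$ returns $F_k(\alpha_j)$ for each $k$, where

$$F_k\triangleq\sum_{i\in\mathcal U_1}\Big(f_{i,k-y_i}+\sum_{t}h_{i,k-y_i,t}\,X_{it}\Big).\tag{5}$$

The server interpolates $F_k$ and outputs $\langle F_k\rangle$.

### B. Clustered Aggregation with Matrix Triples (CAMT)

SCA deals $K$ long vectors per user, because it must be able to include or exclude each user separately. CAMT prepares a single aggregate of mask products, and uses one short additional round to account for $\mathcal U_1$.

Assume $K\le N-T$. Choose $L$ with $L(N-T)\mid d$ and

$$2L+T-1\le U,\tag{6}$$

such that at least one of the following holds:

$$\text{(a)}\ \ 2L+2T-1\le N,\qquad\qquad\text{(b)}\ \ KL\le N-T.\tag{7}$$

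The protocol has one variant for each case.

**Offline.** User $i$ draws $\mathbf r_i\in\mathbb F_q^d$, $\lambda_{ik}\in\mathbb F_q$ and $\boldsymbol\sigma_{ik}\in\mathbb F_q^{d/(N-T)}$ uniformly, for $k\in[K]$. It deals

- $f_i$ with secret $\mathbf r_i$ and degree $L+T-1$;
- $u_{ik}$ with secret $(\lambda_{ik},\ldots,\lambda_{ik})$ and degree $L+T-1$;
- $\rho_{ik}$ with secret $\boldsymbol\sigma_{ik}$ and degree $2L+T-2$.

For a vector polynomial $p$, let $E_i(p)$ be the stacked polynomial $(p,\alpha_ip,\ldots,\alpha_i^{N-T-1}p)$. Put $\rho_k\triangleq\sum_{i\in[N]}E_i(\rho_{ik})$. Its coefficients lie in $\mathbb F_q^{d/L}$, and user $j$ can compute $\rho_k(\alpha_j)$. The server then obtains

$$\mathbf z_k\triangleq\sum_{i\in[N]}\lambda_{ik}\mathbf r_i-\langle\rho_k\rangle,\qquad k\in[K],\tag{8}$$

from a polynomial $G_k$ defined as follows.

*Variant (a).* User $i$ also deals $\hat\rho_{ik}$ with secret $\boldsymbol\sigma_{ik}$ and degree $2L+2T-2$. Put $G_k\triangleq\sum_i\big(u_{ik}f_i-E_i(\hat\rho_{ik})\big)$, so that $\mathbf z_k=\langle G_k\rangle$.

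*Variant (b).* User $i$ computes $\mathbf z_{ik}\triangleq\lambda_{ik}\mathbf r_i-\langle E_i(\rho_{ik})\rangle$ locally. It deals $p_{ik}$ with degree $N-1$ and secret $\langle p_{ik}\rangle_{N-T}=\mathbf z_{ik}$. Put $G_k\triangleq\sum_ip_{ik}$, so that $\mathbf z_k=\langle G_k\rangle_{N-T}$.

In both variants $\deg G_k\le N-1$. Every user $j$ sends $G_k(\alpha_j)$ to the server, which interpolates $G_k$.

**Online.** Let $b_{ik}\triangleq\mathbb 1[c_i=k]$. In the first round, user $i$ sends $\mathbf x_i\triangleq\mathbf g_i-\mathbf r_i$ to the server. For each $k$, it also deals $h_{ik}$ with secret $(b_{ik},\ldots,b_{ik})$ and degree $L+T-1$.

In the second round, user $j$ sends the server the scalars $e_{ik}(\alpha_j)$ for $i\in[N]$ and $k\in[K]$, where $e_{ik}\triangleq\mathbb 1[i\in\mathcal U_1]h_{ik}-u_{ik}$. By interpolation, the server obtains

$$y_{ik}\triangleq e_{ik}(\beta_1)=\mathbb 1[i\in\mathcal U_1]\,b_{ik}-\lambda_{ik}.\tag{9}$$

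Let $X_i$ be the polynomial of degree at most $L-1$ with secret $\mathbf x_i$. The server sends user $j$ all the $y_{ik}$, together with $X_i(\alpha_j)$ for $i\in\mathcal U_1$.

In the third round, user $j$ returns $F_k(\alpha_j)$ for each $k$, where now

$$F_k\triangleq\sum_{i\in\mathcal U_1}h_{ik}X_i+\sum_{i\in[N]}y_{ik}f_i+\rho_k.\tag{10}$$

The server interpolates $F_k$ and outputs $\langle F_k\rangle+\mathbf z_k$.

**Remark 1.** *Table I compares the frameworks at $L=KL_0$. For example, with $N=50$, $T=7$, $K=5$ and $L_0=3$, SAMC tolerates 7 dropouts. SCA with $m=1$ tolerates 28, with no larger online upload.*

TABLE I. Order of per-user communication, omitting terms independent of $d$. The CAMT row assumes $N\ge2KL_0+2T-1$, which SAMC also requires.

| Framework | Online rounds | Online upload | Online download | Offline | Survivors needed |
|---|---|---|---|---|---|
| CSGS [4] | 2 | $dN/L_0$ | $dN/L_0$ | none | $KL_0+T$ |
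| CMGA [4] | 2 | $dK$ | none | $dN/L_0$ | $KL_0+T$ |
| SAMC [4] | 2 | $d$ | $dN$ | $dN/L_0$ | $2KL_0+2T-1$ |
| SCA, $m=1$ | 2 | $d$ | $dN$ | $dN/L_0$ | $KL_0+T$ |
| SCA, $m=L$ | 2 | $d$ | $dN/(KL_0)$ | $dN/L_0$ | $2KL_0+T-1$ |
| CAMT | 3 | $d$ | $dN/(KL_0)$ | $dN/(KL_0)$ | $2KL_0+T-1$ |

## V. Theoretical Analysis

We establish the costs, correctness and privacy of the two frameworks, and then their optimality.

**Theorem 1.** *Under (4), SCA recovers (1) without error. A user uploads $d$ symbols and one element of $[K]$ in the first round, and $Kd/L$ symbols in the second. It downloads at most $Nd/m+O(N)$ symbols online, and sends $(N-1)K(d/L+L/m)$ symbols offline.*

*Proof.* (Communication) An evaluation of $f_{ik}$, $X_{it}$ or $F_k$ has $d/L$ symbols, and an evaluation of $h_{ikt}$ has one. There are $K$ values of $k$ and $L/m$ values of $t$, which gives the counts.

(Recovery threshold) We have $\deg F_k\le L+m+T-2<U$, so the answers determine $F_k$. For $l\in[L]$, only the block containing $l$ contributes to the inner sum of (5) at $\beta_l$. Hence

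$$F_k(\beta_l)=\sum_{i\in\mathcal U_1}\mathbb 1[k-y_i=s_i]\,(\mathbf r_{il}+\mathbf x_{il}).$$

The condition $k-y_i=s_i$ is equivalent to $k=c_i$, so $\langle F_k\rangle=\mathbf S_k$. □

**Theorem 2.** *Under (6), (7) and $K\le N-T$, CAMT recovers (1) without error. The total cost of each user is $O(Nd/L+NK)$.*

*Proof.* (Communication) The evaluations of the $f_i$ and $X_i$ cost $O(Nd/L)$. All scalar messages together cost $O(NK)$. The $\rho_{ik}$ and $\hat\rho_{ik}$ cost $O(NKd/(L(N-T)))$, which is $O(Nd/L)$ because $K\le N-T$. In variant (b), the $p_{ik}$ cost $O(NKd/(N-T))$, which is $O(Nd/L)$ by (7). The vector $\mathbf x_i$ and the evaluations of the $F_k$ and $G_k$ cost at most $d+2Kd/L$.

(Recovery threshold) The polynomials $e_{ik}$ and $F_k$ have degree at most $2L+T-2<U$, so they can be interpolated. By (8)–(10),

$$\langle F_k\rangle+\mathbf z_k=\sum_{i\in\mathcal U_1}b_{ik}\mathbf x_i+\sum_{i\in[N]}(y_{ik}+\lambda_{ik})\mathbf r_i=\sum_{i\in\mathcal U_1}b_{ik}\mathbf g_i=\mathbf S_k.\tag{11}$$

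□

**Theorem 3.** *(Information-theoretic privacy) SCA and both variants of CAMT are perfectly private.*

*Proof.* See Appendix A. □

**Theorem 4.** *(Two-round capacity) Let $D\ge1$. If $U\le T$, then $\mathcal R^*$ is empty. Otherwise,*

$$\mathcal R^*=\Big\{(R_1,R_2):\ R_1\ge1,\ \ R_2\ge\frac{\min\{K,N\}}{U-T}\Big\}.\tag{12}$$

*The corner point is achieved with perfect privacy, and also with zero error if $K\le N$. The converse holds even if a trusted dealer supplies arbitrary correlated randomness offline.*

*Proof.* (Achievability) Use SCA with $m=1$ and $L=U-T$, padding the gradients with zeros so that $L\mid d$. For $K\le N$, Theorems 1 and 3 give the claim.

For $K>N$, we compress the answers. Fix distinct $\theta_1,\ldots,\theta_K\in\mathbb F_q$ and put $\nu=\lceil\sqrt d\,\rceil$. The server sends the users a uniformly random matrix $\mathbf A\in\mathbb F_q^{\nu\times d/L}$. User $j$ returns only

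$$\{\mathbf AF_k(\alpha_j)\}_{k\in[K]}\qquad\text{and}\qquad\Big\{\sum_{k}\theta_k^{\,t}F_k(\alpha_j)\Big\}_{t=0}^{N-1}.$$

These are $K\nu+Nd/L$ symbols. By interpolation, the server learns $\mathbf A\mathbf S_{kl}$ for every shard $\mathbf S_{kl}$, and the $N$ combinations $\sum_k\theta_k^t\mathbf S_k$.

At most $N$ of the sums $\mathbf S_k$ are nonzero, and $\mathbf A$ maps a fixed nonzero shard to zero with probability $q^{-\nu}$. With probability at least $1-Nq^{-\nu}$, the server therefore identifies the nonzero sums. It then recovers them by solving a Vandermonde system. The new view is a function of the old view and the independent matrix $\mathbf A$, so privacy remains perfect.

(Converse) See Appendix B. □

**Theorem 5.** *(Total communication) Let $1\le T\le N-2$, $U>T$ and $K\le N-T$, and define*

$$\Gamma\triangleq\min\Big\{U-T,\ \max\Big\{N-2T,\ \frac{N-T}{K}\Big\}\Big\}.$$

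*There is a $0$-secure protocol with three online rounds in which every user has total cost $O(dN/\Gamma+N^2)$. Conversely, every $\epsilon$-secure protocol, with any number of offline and online rounds, satisfies*

$$\Lambda\ge\frac{N-1}{6\Gamma}\big((1-8\epsilon)d-8\big).\tag{13}$$

*Hence, for $\epsilon\le1/16$ and $d\ge\max\{N^2,32\}$, the optimal per-user total cost is $\Theta(dN/\Gamma)$, with absolute constants.*

*Proof.* (Achievability) Note that $\Gamma\ge1$, and take $L=\lceil\Gamma/2\rceil$. Since $\Gamma$ is at most the integer $U-T$, condition (6) holds. If $N-2T\ge(N-T)/K$, then $\Gamma\le N-2T$ and (7a) holds in the same way. Otherwise $L\le\Gamma\le(N-T)/K$, which is (7b). Padding $d$ to a multiple of $L(N-T)$ adds $O(N^2)$ to the cost in Theorem 2. Theorem 3 gives privacy.

(Converse) See Appendix C. □

**Remark 2.** *Let $T=\tau N$ and $D=\delta N$ for fixed $\tau>0$ and $\delta\ge0$ with $\tau+\delta<1$. If $\tau<1/2$, the optimal total cost is $\Theta(d)$, whereas every framework of [4] costs $\Omega(Kd)$. If $\tau\ge1/2$, the optimum is $\Theta(Kd)$, although the online upload is still $O(d)$ by Theorem 4.*

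## VI. Discussion

Theorem 5 determines the order of the total cost but not its leading constant. Its protocol uses one more online round than SAMC, and we do not know whether two rounds always suffice. The assumption $K\le N-T$ covers every parameter choice supported by [4], where $K\le N-D-T$ is required. Theorem 4 has no restriction on $K$, but for $K>N$ our protocol has a vanishing, nonzero error probability.

All results concern passive adversaries and dropout patterns that do not depend on the messages. We have not optimized computation. Whenever decoding succeeds, the sums are exactly those computed in [4], so the training procedure is unchanged.

## VII. Conclusions

We characterized the two-round capacity region of clustered SA and its total communication up to an absolute constant. Optimal online upload is compatible with the largest possible dropout resilience. In total communication, hiding cluster identities costs only a constant factor when honest users outnumber colluders by a linear margin, and Theorem 5 gives the cost as that margin shrinks.

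## Appendix A: Information-Theoretic Privacy

Fix $\mathcal T$, a dropout pattern, and inputs $w,w'$ that agree on $\mathcal T$ and have the same sums. Also fix the randomness of the colluders. The honest users' random choices are uniform on a finite set. We construct a bijection from their choices under $w$ to their choices under $w'$ that preserves $V_{\mathcal T}$. This shows that the two views have the same law. Primes denote values under $w'$.

Call a polynomial *invisible* if it vanishes at $\alpha_j$ for every $j\in\mathcal T$. Let $Z[\mathbf v]$ be the unique invisible polynomial of degree at most $L+|\mathcal T|-1$ with secret $\mathbf v$. The map $Z$ is linear. Define $Z_{N-T}$ in the same way with $N-T$ in place of $L$. Its values have degree at most $N-1$.

**SCA.** The view is determined by the colluders' own data, the dealt evaluations that they receive, all pairs $(\mathbf x_i,y_i)$, and the polynomials $F_k$. For each honest user $i$, set

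$$s_i'=s_i+c_i'-c_i,\qquad\mathbf r_i'=\mathbf r_i+\mathbf g_i'-\mathbf g_i.$$

This preserves $\mathbf x_i$, $y_i$ and $X_{it}$. To each polynomial dealt by an honest user, add $Z[\text{new secret}-\text{old secret}]$. This respects the degree bounds and preserves the colluders' evaluations.

By (5), these additions change $F_k$ by an invisible polynomial $\Phi_k$ of degree at most $L+m+T-2$. By Theorem 1, $\langle\Phi_k\rangle=\mathbf S_k'-\mathbf S_k=\mathbf 0$. Since $|\mathcal U_1|>T$, we can fix an honest user $i^*\in\mathcal U_1$. For each $k$, subtract $\Phi_k$ from $f_{i^*,k-y_{i^*}}$. This restores every $F_k$ without changing any secret or any evaluation held by a colluder.

The map on $\{s_i,\mathbf r_i\}$ is a bijection. Once these values are fixed, all increments to the polynomials are fixed, including the $\Phi_k$. The map on the polynomials is therefore a translation between the two affine spaces of admissible choices, and the whole map is a bijection.

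**CAMT.** The view is determined by the colluders' own data, the dealt evaluations that they receive, all $\mathbf x_i$, and the polynomials $e_{ik}$, $F_k$ and $G_k$.

Fix a set $\mathcal H$ of exactly $N-T$ honest users. The map $(p_i)_{i\in\mathcal H}\mapsto\sum_{i\in\mathcal H}E_i(p_i)$ acts through an invertible Vandermonde matrix. Thus every polynomial $\Phi$ with coefficients in $\mathbb F_q^{d/L}$ has unique *components* $\phi_i$ with $\Phi=\sum_{i\in\mathcal H}E_i(\phi_i)$. The components depend linearly on $\Phi$, have degree at most $\deg\Phi$, and vanish wherever $\Phi$ does.

*Stage 1.* For each honest user $i$, set

$$\begin{aligned}f_i'&=f_i+Z[\mathbf g_i'-\mathbf g_i],\\ h_{ik}'&=h_{ik}+Z[(b_{ik}'-b_{ik},\ldots,b_{ik}'-b_{ik})],\\ u_{ik}'&=u_{ik}+\mathbb 1[i\in\mathcal U_1](h_{ik}'-h_{ik}).\end{aligned}$$

Read $\mathbf r_i'$ and $\lambda_{ik}'$ from the new secrets. All $\mathbf x_i$, $X_i$, $e_{ik}$ and $y_{ik}$ are preserved.

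*Stage 2.* The polynomial

$$\Phi_k=\sum_{i\in\mathcal U_1}(h_{ik}'-h_{ik})X_i+\sum_{i\in[N]}y_{ik}(f_i'-f_i)$$

is invisible and has degree at most $2L+T-2$. Let $\phi_{ik}$ be its components. Set $\rho_{ik}'=\rho_{ik}-\phi_{ik}$ for $i\in\mathcal H$, with $\boldsymbol\sigma_{ik}'=\langle\rho_{ik}'\rangle$, and leave the other $\rho_{ik}$ unchanged. Then $F_k'=F_k$. Applying identity (11) to both inputs gives $\mathbf z_k'=\mathbf z_k$, where these vectors are defined by (8).

*Stage 3, variant (a).* The polynomial $\Psi_k=\sum_i(u_{ik}'f_i'-u_{ik}f_i)$ is invisible and has degree at most $2L+2T-2$. Let $\psi_{ik}$ be its components. The equality $\mathbf z_k'=\mathbf z_k$ says that $\langle\Psi_k+\Phi_k\rangle=\mathbf 0$, so $\langle\psi_{ik}\rangle=-\langle\phi_{ik}\rangle$. For $i\in\mathcal H$, set $\hat\rho_{ik}'=\hat\rho_{ik}+\psi_{ik}$. This polynomial has the required secret $\boldsymbol\sigma_{ik}'$, and $G_k'=G_k$.

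*Stage 3, variant (b).* For each honest user $i$, set $p_{ik}'=p_{ik}+Z_{N-T}[\mathbf z_{ik}'-\mathbf z_{ik}]$. This polynomial has the required secret, and $G_k'-G_k=Z_{N-T}[\mathbf z_k'-\mathbf z_k]=0$.

Every increment is invisible, so the view is preserved. Each stage translates its variables by an amount determined by the earlier stages, and maps their admissible affine space under $w$ onto the one under $w'$. The composite map is therefore a bijection. □

## Appendix B: Converse for the Online Rates

Let $V^1_{\mathcal T}$ be the view of the server and $\mathcal T$ at the end of the first online round, including late messages. It does not depend on the dropout pattern.

**Lemma 1.** *Suppose $D\ge1$ and $|\mathcal T|\le T$. Changing the input of one user $h\notin\mathcal T$ changes the law of $V^1_{\mathcal T}$ by at most $\epsilon$.*

*Proof.* Apply privacy to the pattern in which $h$ is late in the first round and nobody else drops out. The sums (1) do not depend on $w_h$, and the view contains $V^1_{\mathcal T}$. □

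**First round.** Take $\mathcal U_1=[N]$ and $\mathcal U_2=[N]\setminus\{i\}$. Fix $c_i$ and the other users' inputs. For each value of the randomness, the output is a function of user $i$'s first-round transmission. It is therefore correct for at most $M_1$ values of $\mathbf g_i$. Averaging over the randomness gives $M_1\ge(1-\epsilon)q^d$, and hence $R_1\ge1$.

**Second round.** Take $\mathcal U_1=[N]$ and a disjoint union $\mathcal U_2=\mathcal T\cup\mathcal A$, with $|\mathcal T|=\min\{T,U\}$ and $|\mathcal U_2|=U$. Let $P$ consist of the server's state after the first round, including its randomness, and the answers of the users in $\mathcal T$. Each of the following operations changes the law of $P$ by at most $\epsilon$.

1. Changing the input of a user outside $\mathcal T$. This follows from Lemma 1, since $P$ is a function of $V^1_{\mathcal T}$.
2. Swapping the inputs of any two users. A swap preserves the sums and $P$ is part of the server's own view, so this is privacy for the empty set of colluders.

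To change the input of a user in $\mathcal T$, swap it with that of a user outside $\mathcal T$, change it there, and swap back. It follows that the laws of $P$ under *any* two input vectors are within distance $3N\epsilon$.

Let $\mathcal O(P)$ be the set of outputs that the server can produce from $P$ as the answers of $\mathcal A$ vary. Then $|\mathcal O(P)|\le M_2^{|\mathcal A|}$. Fix a reference input $w^0$. At least $q^{\min\{K,N\}d}$ tuples $\mathbf S=(\mathbf S_1,\ldots,\mathbf S_K)$ are attainable. Each belongs to $\mathcal O(P)$ with probability at least $1-\epsilon$ under an input that produces it. It therefore does so with probability at least $1-(3N+1)\epsilon$ under $w^0$. Summing over $\mathbf S$ gives

$$M_2^{|\mathcal A|}\ge\mathbb E_{w^0}|\mathcal O(P)|\ge\big(1-(3N+1)\epsilon\big)\,q^{\min\{K,N\}d}.$$

If $U>T$, then $|\mathcal A|=U-T$, and the bound on $R_2$ in (12) follows. If $U\le T$, the left side is $1$, which is impossible for small $\epsilon$. Independence between the parties' random choices was never used, so a dealer is allowed. □

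## Appendix C: Converse for the Total Communication

Put $\eta\triangleq\epsilon d+1$. Let $\bar\ell$ be the average of $\ell_{ij}$ over all pairs of users, so that $\Lambda=(N-1)\bar\ell$. For disjoint sets $\mathcal A$ and $\mathcal B$, let $\Pi_{\mathcal A,\mathcal B}$ denote the transcripts of all private links between them, and put $\ell(\mathcal A,\mathcal B)\triangleq\sum_{i\in\mathcal A,j\in\mathcal B}\ell_{ij}$. We use two standard lemmas.

**Lemma 2.** *Let $X$ and $X'$ take values in a set of size $q^{td}$, where $t\ge1$.*

1. *If $X$ can be guessed from $Y$ with probability at least $1-\epsilon$, then $H(X|Y)\le t\eta$.*
2. *If the laws of $(X,Y)$ and $(X',Y')$ are within distance $\epsilon$, then $|H(X|Y)-H(X'|Y')|\le t\eta$.*

*Proof.* Part 1 is Fano's inequality. For part 2, couple the pairs so that they agree on an event $\mathcal E$ of probability at least $1-\epsilon$. Conditioning on the indicator of $\mathcal E$ gives

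$$H(X|Y)\le1+\Pr(\mathcal E)H(X'|Y',\mathcal E)+\epsilon td\le H(X'|Y')+t\eta.$$

The other direction is symmetric. □

**Lemma 3.** *Suppose the users' inputs are independent, and run the protocol up to any round. For a set of users $\mathcal A$, let $Q$ consist of all messages between $\mathcal A$ and the remaining parties, including broadcasts, together with any function of the remaining parties' views. Given $Q$, the inputs and randomness of $\mathcal A$ are independent of those of the remaining parties.*

*Proof.* The crossing messages take prescribed values exactly when each side, on receiving the prescribed incoming messages, produces the prescribed outgoing ones. This imposes a separate condition on each side. Given these messages, the rest of $Q$ imposes a condition on the second side only. Conditioning a product distribution on a product event leaves it a product distribution. □

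**The cost of dropouts.** This first bound is a cut-set argument that does not involve clustering. Suppose $D\ge1$. Partition $[N]$ into sets $\mathcal T$, $\mathcal A$ and $\mathcal I$ of sizes $T$, $U-T$ and $D$. Put every user in cluster 1. Give the users of $\mathcal I$ independent uniform gradients, and give all others the zero gradient.

For $i\in\mathcal I$, compare this experiment with one in which user $i$ runs on the zero gradient while $\mathbf g_i$ remains uniform. Lemmas 1 and 2 give $H(\mathbf g_i|V^1_{\mathcal T},\mathbf g_{\mathcal I\setminus\{i\}})\ge d-\eta$. By the chain rule,

$$H(\mathbf g_{\mathcal I}|V^1_{\mathcal T})\ge D(d-\eta).$$

Let $Q$ consist of $V^1_{\mathcal T}$ and the part of $\Pi_{\mathcal A,\mathcal I}$ sent by the end of the first round. From $Q$ and the randomness of $\mathcal A$, one can simulate the execution in which $\mathcal U_1=\mathcal T\cup\mathcal A\cup\{i\}$ and only $\mathcal T\cup\mathcal A$ survives afterwards. Its output gives $\mathbf g_i$ with probability at least $1-\epsilon$.

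By Lemma 3 applied to $\mathcal I$, the randomness of $\mathcal A$ is independent of $\mathbf g_i$ given $Q$. Thus $H(\mathbf g_i|Q)\le\eta$, and

$$\ell(\mathcal A,\mathcal I)\ge H(\mathbf g_{\mathcal I}|V^1_{\mathcal T})-H(\mathbf g_{\mathcal I}|Q)\ge D(d-2\eta).$$

Averaging over partitions yields

$$\bar\ell\ge\frac{d-2\eta}{U-T}.\tag{14}$$

**The cost of hiding clusters.** From now on, nobody drops out. Put

$$n\triangleq\min\{T,N-T-1\}\ge1,\qquad\kappa\triangleq\min\{K,\lceil n/2\rceil\}.$$

Partition $[N]$ into sets $\mathcal B$, $\mathcal H$ and $\mathcal C$ of sizes $T$, $n+1$ and $\max\{0,N-2T-1\}$. Choose distinct users $j_1,\ldots,j_\kappa\in\mathcal B$. Each assignment $\mathbf c\in[\kappa]^{\mathcal H}$ defines an input distribution:

- user $i\in\mathcal H$ is in cluster $c_i$, and user $j_k$ is in cluster $k$;
- these users have independent uniform gradients;
- every other user has input $(1,\mathbf 0)$.

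Write $H_{\mathbf c}$ for entropy under this distribution. Let $\mathbf c^{i\to k}$ be $\mathbf c$ with $c_i$ replaced by $k$. Let $\mathbf g_{<k}$ be the gradients of the users of $\mathcal H$ whose cluster index is less than $k$. Finally, put

$$W\triangleq(V_{\mathcal B},\Pi_{\mathcal H,\mathcal C}),\qquad\mu_i(\mathbf c)\triangleq H_{\mathbf c}(\mathbf g_i\,|\,W,\mathbf g_{<c_i}).$$

The quantity $\mu_i$ measures how much of user $i$'s gradient is hidden from $W$. We first show that it is large on average unless the links to $\mathcal C$ carry much traffic. We then show that user $i$'s links inside $\mathcal H$ must carry this amount once for every cluster.

*Step 1: most of the gradients are hidden from $W$.* Let $\boldsymbol\Sigma$ be the tuple of the $\kappa$ cluster sums over $\mathcal H$. In each cluster that meets $\mathcal H$, move this sum to the first member in $\mathcal H$, and set the gradients of the other members in $\mathcal H$ to zero. Let $V_{\mathcal B}'$ be the view on these modified inputs.

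By privacy for $\mathcal B$, the pairs $(\mathbf g_{\mathcal H},V_{\mathcal B})$ and $(\mathbf g_{\mathcal H},V_{\mathcal B}')$ are within distance $\epsilon$, where $\mathbf g_{\mathcal H}$ denotes the original gradients. The view $V_{\mathcal B}'$ depends on $\mathbf g_{\mathcal H}$ only through $\boldsymbol\Sigma$, which has $\kappa d$ symbols. Lemma 2 therefore gives

$$H_{\mathbf c}(\mathbf g_{\mathcal H}|V_{\mathcal B})\ge(n+1-\kappa)d-(n+1)\eta.$$

Apply the chain rule with the users ordered by cluster index. Since conditioning cannot increase entropy,

$$\sum_{i\in\mathcal H}\mu_i(\mathbf c)\ge H_{\mathbf c}(\mathbf g_{\mathcal H}|W)\ge(n+1-\kappa)d-(n+1)\eta-\ell(\mathcal H,\mathcal C).\tag{15}$$

*Step 2: a cut around $\mathcal H\setminus\{i\}$.* Fix $i\in\mathcal H$ and put $\mathcal A=\mathcal H\setminus\{i\}$. Let $\mathbf a=(\mathbf a_1,\ldots,\mathbf a_\kappa)$ be the cluster sums over $\mathcal A$. Define

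$$P\triangleq(V_\emptyset,\Pi_{\mathcal A,\mathcal B\cup\mathcal C}),\qquad Q\triangleq(P,\Pi_{\mathcal A,\{i\}}),$$

where $V_\emptyset$ is the server's view. The first $\kappa$ sums in (1) equal $\mathbf a+\mathbf a^*$, where $\mathbf a^*$ depends only on inputs outside $\mathcal A$. The server's estimate $\hat{\mathbf S}$ of these sums is a function of $Q$. By Lemma 3, $\mathbf a$ and $\mathbf a^*$ are independent given $Q$, so

$$\Pr(\mathbf a+\mathbf a^*=\hat{\mathbf S}\,|\,Q)\le\max_{\mathbf v}\Pr(\mathbf a=\mathbf v\,|\,Q).$$

The left side has expectation at least $1-\epsilon$. Thus $\mathbf a$ can be guessed from $Q$ with at least that probability, and $H_{\mathbf c}(\mathbf a|Q)\le\kappa\eta$. Consequently,

$$\ell(\{i\},\mathcal A)\ge H_{\mathbf c}(\mathbf a|P)-\kappa\eta=\sum_{k=1}^{\kappa}\big(H_{\mathbf c}(\mathbf a_k|P,\mathbf a_{<k})-\eta\big).\tag{16}$$

*Step 3: moving user $i$ to cluster $k$.* For $k\ne c_i$, move user $i$ to cluster $k$, add $\mathbf g_i$ to the gradient of $j_{c_i}$, and subtract $\mathbf g_i$ from the gradient of $j_k$. This turns the input distribution for $\mathbf c$ into that for $\mathbf c'=\mathbf c^{i\to k}$. It preserves all sums and all inputs of $\mathcal A$.

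We have $|\mathcal A|=n\le T$, and $(\mathbf a,P)$ is a function of $V_{\mathcal A}$. Privacy for $\mathcal A$ and Lemma 2 give

$$H_{\mathbf c}(\mathbf a_k|P,\mathbf a_{<k})\ge H_{\mathbf c'}(\mathbf a_k|P,\mathbf a_{<k})-\eta.\tag{17}$$

This also holds trivially for $k=c_i$.

Now $P$ is a function of $W$, and $\mathbf a_{<k}$ is a function of $\mathbf g_{<k}$. Under $\mathbf c'$, we have $\mathbf g_i=\mathbf S_k-\mathbf g_{j_k}-\mathbf a_k$, so $\mathbf g_i$ can be guessed from $(\mathbf a_k,W)$ with probability at least $1-\epsilon$. Hence

$$H_{\mathbf c'}(\mathbf a_k|P,\mathbf a_{<k})\ge H_{\mathbf c'}(\mathbf a_k|W,\mathbf g_{<k})\ge\mu_i(\mathbf c')-\eta.\tag{18}$$

Combining (16)–(18), we obtain for every $\mathbf c$

$$\ell(\{i\},\mathcal H\setminus\{i\})\ge\sum_{k=1}^{\kappa}\big(\mu_i(\mathbf c^{i\to k})-3\eta\big).\tag{19}$$

*Step 4: averaging.* If $\mathbf c$ and $k$ are independent and uniform, then $\mathbf c^{i\to k}$ is uniform. The right side of (19) therefore has average $\kappa(\mathbb E_{\mathbf c}\,\mu_i(\mathbf c)-3\eta)$. Summing over $i\in\mathcal H$ and applying (15) gives

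$$\frac1\kappa\sum_{i\in\mathcal H}\ell(\{i\},\mathcal H\setminus\{i\})+\ell(\mathcal H,\mathcal C)\ge(n+1-\kappa)d-4(n+1)\eta.$$

Average over all partitions, divide by $n+1$, and use $\kappa\le(n+1)/2$. The result is

$$\Big(\frac n\kappa+|\mathcal C|\Big)\bar\ell\ge\frac d2-4\eta.$$

Put $\Delta\triangleq\max\{N-2T,(N-T)/K\}$, which is at least $1$. Then $n/\kappa\le\max\{n/K,2\}\le2\Delta$ and $|\mathcal C|\le\Delta$. Therefore

$$\bar\ell\ge\frac{d-8\eta}{6\Delta}.\tag{20}$$

**Combining the bounds.** We may assume $d\ge8\eta$, since (13) is otherwise trivial. If $\Gamma=\Delta$, then (20) gives (13). Otherwise $\Gamma=U-T<\Delta\le N-T$, so $D\ge1$, and (14) gives (13). □

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

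[3] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," in *NeurIPS*, 2020.

[4] H. U. Sami and B. Güler, "Secure aggregation for clustered federated learning with passive adversaries," *IEEE Trans. Commun.*, 2024, doi:10.1109/TCOMM.2024.3366394.

[5] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, pp. 7471–7484, 2022.

[6] J. So *et al.*, "LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning," in *MLSys*, 2022.

[7] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[8] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743, 2026.

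[9] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[10] Z. Li, H. Bao, M. Guan, H. Pan, C. Huang, and H.-N. Dai, "EBS-CFL: Efficient and Byzantine-robust secure clustered federated learning," in *AAAI*, 2025.

[11] H. U. Sami and B. Güler, "Secure gradient aggregation with sparsification for resource-limited federated learning," *IEEE Trans. Commun.*, vol. 72, no. 11, pp. 6883–6899, 2024.

[12] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," arXiv:2606.10780, 2026.

[13] M. Franklin and M. Yung, "Communication complexity of secure computation," in *STOC*, 1992.

[14] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," in *TCC*, 2013.

[15] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, 2017.

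[16] D. Beaver, "Efficient multiparty protocols using circuit randomization," in *CRYPTO*, 1991.

[17] P. Mohassel and Y. Zhang, "SecureML: A system for scalable privacy-preserving machine learning," in *IEEE Symp. Security and Privacy*, 2017.

[18] I. Damgård and J. B. Nielsen, "Scalable and unconditionally secure multiparty computation," in *CRYPTO*, 2007.

[19] B. Chor and E. Kushilevitz, "A zero-one law for Boolean privacy," *SIAM J. Discrete Math.*, 1991.

[20] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," *IEEE Trans. Inf. Theory*, 2016.

[21] I. Damgård, K. G. Larsen, and J. B. Nielsen, "Communication lower bounds for statistically secure MPC, with or without preprocessing," in *CRYPTO*, 2019.

[22] I. Damgård, B. Li, and N. I. Schwartzbach, "More communication lower bounds for information-theoretic MPC," in *ITC*, 2021.

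[23] N. Gilboa and Y. Ishai, "Distributed point functions and their applications," in *EUROCRYPT*, 2014.
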